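# Sound Execution of α-Vector Lower Bounds for Undiscounted POMDPs with Reachability Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based solvers for Partially Observable Markov Decision Processes (POMDPs) return a pruned set of α-vectors, which serves both as a lower bound and as a policy. For undiscounted reachability, we ask whether an agent holding only this set can always succeed with at least the probability that the set assigns to its current belief. The usual greedy policy cannot. It may have success probability zero when the certified lower bound is arbitrarily close to one. No deterministic policy, with any amount of memory, and no rule with bounded lookahead works in general. We prove that the answer is nevertheless yes. One randomized rule attains the bound exactly, at every belief of every finite POMDP. It has no tuning parameters, remembers nothing but the belief, and costs about one backup per step. The proof depends on the finite dimension of the belief space, and the corresponding statement for countable MDPs is false.

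## 1 Introduction

The Maximal Reachability Probability Problem (MRPP) asks for a POMDP policy that reaches a target with the highest probability, with no deadline and no discounting. Its value cannot be approximated in general [Madani et al., 2003], so solvers compute bounds. Ho et al. [2024] adapted heuristic search value iteration [Smith and Simmons, 2005] to this problem. Their algorithm, HSVI-RP, returns a set $\Gamma$ of α-vectors whose envelope $L(b)=\max_{\alpha\in\Gamma}b\alpha$ is a sound lower bound on the optimal value.

Ho et al. also use $\Gamma$ as the policy: the agent plays the action of the maximizing vector, and $L$ is taken to be the value of doing so. In discounted problems, this policy does earn at least $L$. Without discounting, there is a difficulty. Each vector is the value of a plan that is carried out to its end, whereas the agent changes plans at every step. It may always find a slightly better plan and never finish one. Pruning can even delete every vector whose action enters the target.

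This paper asks whether $\Gamma$ can be executed soundly. That is, at every point of a run, the probability of going on to reach the target should be at least $L$ at the current belief. This is the property needed to report $L(b_t)$ as a guarantee during a mission. It is not evident that any policy has it, since even following the best plan to its end can violate it.

Our rule samples a short hypothetical future and measures how much the bound would improve along it. It then spends part of that prospective improvement on actions that look worse now. We show that this budget is small enough to preserve the bound and large enough to finish a plan.

The contributions are: (i) proofs that greedy execution can lose the entire bound, that this failure is undecidable, and that neither deterministic policies nor bounded lookahead can repair it, (ii) a randomized execution rule that needs only the model and the pruned set, (iii) a proof that the rule attains $L$ at every belief, which is our main result, and (iv) proofs that finiteness of the state space is necessary, and that no rule can always reach the target in polynomial time unless NP = RP.

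**Related Work.** Under discounting, Hauskrecht [2000] shows that the greedy and one-step lookahead policies derived from a finite-state controller are at least as good as the controller. In Goal-POMDPs [Horák et al., 2018], positive costs penalize endless delay. MRPP has neither mechanism.

Preserving a value from step to step and actually collecting it are different requirements, a distinction due to Dubins and Savage [1965]. In finite MDPs, the second is met by choosing optimal actions that move closer to the target [Baier and Katoen, 2008]. In countable MDPs, Ornstein [1969] gives stationary policies that attain $(1-\epsilon)V^*$ everywhere. This does not imply our result, since $L/V^*$ can approach one along a run. Flesch et al. [2021] study strategies whose permitted error depends on the history, and show that these need not exist. In their terms, we prove existence for the tolerance $V^*-L$, which may vanish along a run, and we give an explicit stationary strategy. Recent approximation algorithms for revealing and posterior-deterministic POMDPs [Asadi et al., 2025; Fijalkow et al., 2026] concern the optimal value in subclasses. Our result concerns the execution of a given bound in an arbitrary finite POMDP.

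Two ingredients of our rule have precedents. Choosing an action with probability inversely proportional to its loss is due to Abe and Long [1999]. Ganzfried and Sandholm [2015] pay for risky play with past winnings. Our guarantee must hold afresh at every belief, so past winnings are unavailable and the rule borrows against future ones.

## 2 Preliminaries and Problem Formulation

**Partially Observable Markov Decision Processes.** We stop the process when it enters the target and use the following matrix form.

**Definition 1 (POMDP).** A POMDP consists of $n$ non-target states, finite sets $A$ and $O$ of actions and observations, nonnegative $n\times n$ matrices $M_{a,o}$, and nonnegative column vectors $r_a$, with
$$r_a+\sum_o M_{a,o}\mathbf 1\le \mathbf 1 .$$
Under action $a$, the process moves from $s$ to $s'$ and emits $o$ with probability $M_{a,o}(s,s')$. It enters the target with probability $r_a(s)$, and otherwise stops with failure.

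A model with transition function $T$ and observation function $Z$ gives $M_{a,o}(s,s')=T(s,a,s')Z(s',a,o)$. The converse translation stores the last observation in the state. The augmented model of Ho et al. has this form, with its added absorbing state as the target.

Beliefs are row vectors, conditioned on the process not having stopped. A *history* $h$ is a word over $\Sigma=A\times O$, and $M_h$ is the corresponding matrix product. The belief after $h$ is the normalization of $bM_h$. We often use unnormalized vectors $x\ge0$, with mass $|x|=x\mathbf 1$. A policy is *stationary* if its action distribution $\pi(\cdot\mid b)$ depends only on the current belief. Its reachability probability is $V^\pi(b)$, and $V^*(b)$ is the supremum over all policies.

**α-Vector Lower Bounds.** A *plan* $\sigma$ is a finite or infinite tree. It is either empty, or it consists of an action $a(\sigma)$ and a plan $\sigma_o$ for each observation. Its vector $\alpha_\sigma$ lists its success probabilities from each state. The empty plan has vector $0$. Otherwise, with $a=a(\sigma)$,
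$$\alpha_\sigma=r_a+\sum_o M_{a,o}\,\alpha_{\sigma_o}.\tag{1}$$
If the actions in $h$ agree with $\sigma$, we call $h$ *consistent* with $\sigma$ and write $\sigma_h$ for the continuation after $h$.

**Definition 2 (Admissible set).** Let $\Gamma$ be a finite nonempty set of vectors, and let $L(x)=\max_{\alpha\in\Gamma}x\alpha$. The set is *admissible* if each $\alpha\in\Gamma$ is the vector of a plan $\sigma$ whose continuations all satisfy $x\alpha_{\sigma_h}\le L(x)$ for every $x\ge0$.

Every set maintained by HSVI-RP is admissible. Its initial blind plans dominate their own continuations. A backup adds a plan whose immediate continuations are already represented. Removing a dominated vector leaves $L$ unchanged. The definition only requires the plans to exist, and the agent is not given them.

The *greedy policy* plays the first action of the plan of a maximizing vector. The *advantage* of action $a$ is
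$$\Delta_a(x)=xr_a+\sum_o L(xM_{a,o})-L(x).\tag{2}$$
For admissible $\Gamma$, applying (1) to a maximizing plan gives $\max_a\Delta_a(x)\ge0$. If that plan is empty, then $L(x)=0$ and the inequality is immediate.

**Problem Definition.** A policy *honors* $L$ from $b$ if, after every history of positive probability, its conditional probability of reaching the target is at least $L$ at the current belief.

**Problem 1 (Sound Execution).** Given a POMDP and an admissible set $\Gamma$, find a policy that honors $L$ from every belief.

A stationary policy solves Problem 1 exactly when $V^\pi\ge L$ everywhere.

**Remark 1.** Two neighboring problems are easy. If only the initial belief matters and all pruned plans have been stored, the agent can follow the maximizing plan to its end. If the solver may be changed, it can start from $\Gamma=\{0\}$ and multiply each new vector by a factor below one, after which the discounted argument applies. The first approach does not maintain the bound during the run, and the second changes the bound.

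## 3 From Discounted to Undiscounted Execution

With discount factor $\gamma$, greedy execution guarantees that $L(b_0)$ is at most the expected reward of the first $t$ steps plus $\gamma^t\,\mathbb E[L(b_t)]$. For $\gamma=1$, the last term need not vanish. We describe three consequences.

**The greedy policy may never reach the target.** Consider a POMDP with states $s_0,s_1$, one observation, and initial belief $b_0$ concentrated on $s_0$. Action *wait* moves $s_0$ to $s_1$ with probability $1/2$ and otherwise leaves the state unchanged. Action *go* reaches the target from $s_1$ and fails from $s_0$. The nonzero plan vectors are
$$\alpha_k=(1-2^{-k},\,1)^{\top},\qquad k\ge0,$$
where $\alpha_k$ waits $k$ times and then goes. Thus $V^*(b_0)=1$. Once $\Gamma$ contains one of these vectors, each backup at $b_0$ raises the largest index by one, so the lower bound converges.

**Proposition 1.** *In this POMDP, let $\Gamma$ be any admissible set with $L(b_0)>0$. The greedy policy has reachability probability $0$. Moreover, no deterministic policy, with any amount of memory, honors $L$ from $b_0$.*

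*Proof.* Let $k\ge1$ be the largest index in $\Gamma$. After $t$ waits, the belief has mass $z=2^{-t}>0$ on $s_0$. The unique maximizing vector is $\alpha_k$, so the greedy policy waits again.

A deterministic policy either waits forever or plays *go* at some time $t$. In the second case, its conditional success probability at that time is $1-z$, whereas $L=1-2^{-k}z$. ∎

Hence, whenever HSVI-RP stops on this example with a gap of at most $\epsilon<1$, the policy described by Ho et al. has regret $1$. No ties are involved. The soundness of their numerical bounds is unaffected.

**The failure cannot be detected.** One might hope to test the greedy policy and repair it only when needed.

**Proposition 2.** *Given a rational POMDP and an admissible set of three vectors with a tie-breaking order, it is undecidable whether the greedy policy attains $L(b_0)$ or has value $0$.*

*Proof.* Given rational stochastic matrices $P_i$, a distribution $\mu$, and a $0/1$ vector $f$, it is undecidable whether some word $w$ has $\mu P_wf>1/2$ [Gimbert and Oualhadj, 2010]. Assume $\mu f\le1/2$, and add a letter that resets the distribution to $\mu$.

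Take the product of this automaton with the example above. Action *wait* now also draws a uniform letter, applies its matrix, and shows the letter to the agent. There are two terminal actions. Action *safe* succeeds with probability $1/2$ from $s_1$ and $0$ from $s_0$. In automaton state $q$, action *try* succeeds with probability $f(q)$ from $s_1$ and $f(q)/2$ from $s_0$.

Let $\Gamma$ consist of the plans *safe*, *wait then safe*, and *try*. After observing $w$, with mass $z>0$ on $s_0$, their values are
$$\tfrac12(1-z),\qquad \tfrac12(1-z/2),\qquad \mu P_wf\,(1-z/2).$$
Break ties in favor of waiting. The greedy policy then waits until $\mu P_wf>1/2$ and plays *try*. If no such word exists, its value is $0$. Otherwise, a reset followed by such a word eventually appears almost surely, and the value is at least $1/4=L(b_0)$. ∎

**Bounded lookahead does not help.** A stationary execution rule has *lookahead $k$* if its action distribution at $b$ depends only on $\Gamma$ with its action labels, the vectors $r_a$, and the vectors $bM_h$ for $|h|\le k$. This includes $\epsilon$-greedy selection, softmax selection, and fixed-depth search.

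**Proposition 3.** *For every $k$, no rule with lookahead $k$ solves all instances of Problem 1.*

*Proof.* Define two POMDPs $\mathcal M,\mathcal M'$ with one observation and states $(i,s_0),(i,s_1)$ for $0\le i\le k$. Action *wait* increases the phase $i$ modulo $k+1$. The second component changes only when leaving $(k,s_0)$, where it becomes $s_1$ with probability $1/2$. With the remaining probability, it stays $s_0$ in $\mathcal M$, while $\mathcal M'$ fails. Action *go* succeeds from $(0,s_1)$ and fails elsewhere.

The plans that wait $j\le k+1$ times and then go give the same admissible set in both models. Let $b$ be supported on phase $0$, with mass $z>0$ on $(0,s_0)$. In $\mathcal M'$, we have $V^*(b)=L(b)=1-z/2$, while *go* yields $1-z$. A sound rule must therefore give *go* probability zero at $b$.

The rule receives the same input at $b$ in $\mathcal M$. Started from $(0,s_0)$ in $\mathcal M$, it thus never goes in phase $0$. Its value is $0$, although $L=1/2$. ∎

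## 4 Probe-Based Execution

Section 3 shows that a stationary solution must randomize and must sometimes look arbitrarily far ahead. Algorithm 1 does so by examining one randomly chosen history per step.

---

**Algorithm 1** EXECUTE($b$)

**Global:** the POMDP and $\Gamma$

1. Sample a nonempty history $w$ with probability $p_{|w|}$.
2. Compute $u\leftarrow u_w(b)$ using Eq. (3).
3. Toss a fair coin.
4. **If** heads and $u>0$, **return** the first action of $w$.
5. **If** tails, draw $a\in A$ uniformly.
   - If $\Delta_a(b)\ge0$, **return** $a$.
   - Otherwise, **return** $a$ with probability $\min\{1,\ u/(2|\Delta_a(b)|)\}$.
6. If no action has been returned, **return** the first maximizer of $\Delta_a(b)$.

---

**Probes.** We call $w$ a *probe* and set $p_k=(2|\Sigma|)^{-k}$. Equivalently, the probe has length $k\ge1$ with probability $2^{-k}$, and its letters are uniform. It is evaluated in the model and discarded after one step.

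**Profits.** The *profit* of the empty history is $0$. For a history with first letter $(a,o)$ and remainder $v$, it is
$$u_{(a,o)v}(x)=\max\Big\{0,\ \Delta_a(x)+\tfrac14\,p_{|v|}\,u_v(xM_{a,o})\Big\}.\tag{3}$$
The factor $p_{|v|}/4$ accounts for the lack of memory: the agent can count on the profit of $v$ only if it samples $v$ at the next step. Line 4 pursues the profit. Line 5 spends at most half of it, in expectation, on an arbitrary action.

**Cost.** A probe has expected length two. A step therefore evaluates at most $|A|+2$ advantages on average, using $O(|A||O|\,n(n+|\Gamma|))$ arithmetic operations. This is the order of one point-based backup.

### Theoretical Analysis

Let $\Gamma$ be admissible, and let $\pi$ be the stationary policy of Algorithm 1. The functions $L$, $\Delta_a$, and $u_w$ are positively homogeneous, so $\pi(\cdot\mid x)$ is unchanged by rescaling $x$. Define
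$$\Phi(x)=\tfrac14\sum_{|w|\ge1}p_{|w|}\,u_w(x),\qquad W=L+\Phi .$$

The first lemma says that the rule can pay for its exploration.

**Lemma 1 (Preservation).** *For every $x\ge0$,*
$$W(x)\le\sum_a\pi(a\mid x)\Big[xr_a+\sum_oW(xM_{a,o})\Big].$$

The second says that it explores enough.

**Lemma 2 (Progress).** *There are $H\in\mathbb N$ and $c>0$, depending on the POMDP and $\Gamma$, such that from every belief $b$, the policy $\pi$ reaches the target within $H$ steps with probability at least $cL(b)$.*

The idea is to trace a maximizing plan until its next action costs much more than any available profit, and then switch to a new maximizing plan. Profits anticipate the improvement at the next switch. Consequently, each switch must improve the value by much more than the following one. These improvements are values of linear forms in the initial belief, drawn from a finite set. Linear dependence in dimension $n$ then rules out $n+1$ consecutive switches.

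**Theorem 1 (Sound Execution).** *For every finite POMDP, every admissible $\Gamma$, and every belief $b$, Algorithm 1 satisfies*
$$V^\pi(b)\ \ge\ L(b)+\Phi(b)\ \ge\ \max_{\alpha\in\Gamma}b\alpha .$$

The Appendix contains the proofs of both lemmas and the theorem.

**Corollary 1.**

1. *If HSVI-RP stops with a gap of at most $\epsilon$ at $b_0$, then Algorithm 1 applied to its output is $\epsilon$-optimal from $b_0$.*
2. *For any finitely many deterministic finite-state controllers, one stationary policy is at least as good as all of them at every belief.*
3. *For every $d$, one stationary policy achieves, at every belief, at least the optimal $d$-step reachability probability.*

*Proof.* For the first claim, $V^\pi(b_0)\ge L(b_0)\ge V^*(b_0)-\epsilon$. For the others, let $\Gamma$ contain the vectors of all controller nodes, or of all plans of depth at most $d$. Both families are closed under continuation. ∎

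## 5 Analytical Evaluation

We examine three questions analytically. We have not run experiments, and we make no claim about how often greedy execution fails on benchmarks.

**Q1: What does the rule do on the counterexample?** In the POMDP of Proposition 1, with mass $z$ on $s_0$,
$$\Delta_{\rm wait}=2^{-k-1}z,\qquad \Delta_{\rm go}=-(1-2^{-k})z.$$
All profits are proportional to $z$, so the rule plays *go* with a probability $q>0$ that is the same for every $z>0$. Its failure probability is
$$\sum_{t\ge0}q(1-q)^t2^{-t}z=\frac{2qz}{1+q}.$$
Thus it honors $L$ exactly when $q\le1/(2^{k+1}-1)$. Every profit is at most $2^{-k}z$, which gives $q\le2^{-k-2}$, in agreement with Theorem 1.

**Q2: Is a finite state space necessary?** It is, even when the state is fully observed.

**Proposition 4.** *There is a countable MDP with two plans whose envelope is not honored by any randomized history-dependent policy.*

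*Proof.* The states are $i\ge1$, and the process starts at $1$. Action *wait* moves from $i$ to $i+1$. Action *go* is terminal and fails with probability $2^{-i^2}$. The plans *go* and *wait then go* give $L(i)=1-2^{-(i+1)^2}$.

Suppose a policy honors $L$, and let $q_i$ be its probability of going on arrival at $i$. Then $q_i2^{-i^2}\le2^{-(i+1)^2}$. The probability of ever going is therefore at most $\sum_{i\ge1}2^{-2i-1}=1/6$. This is less than $L(1)=15/16$. ∎

**Q3: Can the target be reached quickly?** The constant $c$ in Lemma 2 can be extremely small. Some slowness is unavoidable when only the pruned set is available.

**Proposition 5.** *Unless NP = RP, no randomized agent, given a rational POMDP and an admissible $\Gamma$, always reaches the target with probability at least $L(b_0)/2$ in polynomial total time.*

*Proof.* We use the hidden-clause construction of Papadimitriou and Tsitsiklis [1987]. Given a CNF formula with $m$ clauses, build a POMDP with one observation and $2m$ rounds. In each round, a hidden clause is drawn uniformly and the agent enters an assignment bit by bit. The state records the round, the position, the clause, whether it is satisfied, and whether an earlier round failed. The terminal action *go* succeeds exactly when all rounds have been completed and passed. Action *reset* restores the initial distribution from every state.

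If the formula is satisfiable, consider the plan that resets, enters a satisfying assignment $2m$ times, and goes. Its vector is $\mathbf 1$, so $\Gamma=\{\mathbf 1\}$ is admissible.

The agent's actions are independent of the hidden clauses. An action sequence that contains no satisfying assignment succeeds with probability at most $(1-1/m)^{2m}<1/4$. An agent with success probability at least $1/2$ must therefore enter a satisfying assignment with probability at least $1/4$. Simulating it and checking its assignments puts SAT in RP. ∎

**Further Discussion.** Theorem 1 assumes exact arithmetic. It covers any pruning that preserves the envelope, but not pruning based only on sampled beliefs, as in SARSOP [Kurniawati et al., 2008]. When execution time matters and the solver can be modified, the approaches in Remark 1 are likely to be preferable.

## 6 Conclusion

For undiscounted reachability, a sound α-vector bound need not give a sound greedy policy. The pruned set nevertheless contains enough information to attain the bound at every belief, and a single stationary randomized rule does so. We do not know whether the second part of Corollary 1 extends from finite-state controllers to arbitrary infinite-memory policies.

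## Appendix A: Proof of Lemma 1

Since $0\le L(x)\le|x|$, Definition 1 gives $\Delta_a(x)\le|x|$. Induction in (3) then gives
$$0\le u_w(x)\le2|x|.\tag{4}$$
The probe probabilities sum to one, so $\Phi$ is finite and nonnegative.

Put
$$J_a=\Delta_a(x)+\sum_o\Phi(xM_{a,o}).$$
By (2), the right-hand side of the lemma equals $L(x)+\sum_a\pi(a\mid x)J_a$. It suffices to show that the expectation of $J_a$ for the returned action is at least $\Phi(x)$.

We always have $J_a\ge\Delta_a(x)$. In particular, the action in Line 6 has $J_a\ge0$. Condition on the probe $w=(a,o)v$.

*Heads.* If $u_w(x)>0$, the rule plays $a$. Keeping only the term of $\Phi(xM_{a,o})$ that belongs to $v$ gives
$$J_a\ge\Delta_a(x)+\tfrac14p_{|v|}u_v(xM_{a,o})=u_w(x).$$
This also holds for empty $v$, since then $u_v=0$. If $u_w(x)=0$, Line 6 applies. In both cases, the returned action contributes at least $u_w(x)$.

*Tails.* A drawn action $a'$ with negative advantage is accepted with probability at most $u_w(x)/(2|\Delta_{a'}(x)|)$. Every other outcome contributes a nonnegative amount. The conditional expectation is therefore at least $-u_w(x)/2$.

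Averaging over the coin gives at least $u_w(x)/4$. Averaging over the probe gives at least $\Phi(x)$. ∎

## Appendix B: Proof of Lemma 2

Let $\pi(h\mid x)$ be the product of the action probabilities along $h$, starting from $x$. Define
$$R_t(x)=\sum_{|h|<t}\ \sum_a\pi(h\mid x)\,\pi(a\mid xM_h)\,xM_hr_a .\tag{5}$$
For a belief, this is the probability of reaching the target within $t$ steps. We prove $R_H(x)\ge cL(x)$ for all $x\ge0$.

For each vector in $\Gamma$, fix a plan as in Definition 2, and call these the *root plans*. Their finite-horizon success vectors increase to their full vectors. Since there are finitely many root plans and states, we can choose $D\ge1$ such that every root plan, from every state, collects at least half of its value within $D$ steps. Put
$$N=\sum_{j<D}|O|^j,\qquad \beta=(4/p_D)^D,\qquad m(x)=\max_{|w|\le D}u_w(x).$$

**Step 1: Profits bound future gaps.** For a root plan or a continuation $\tau$, define its *gap*
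$$g_\tau(x)=L(x)-x\alpha_\tau .$$
Gaps are nonnegative by admissibility. If $\tau$ is nonempty and $a=a(\tau)$, then (1) and (2) give
$$\Delta_a(x)+g_\tau(x)=\sum_o g_{\tau_o}(xM_{a,o}).\tag{6}$$

We claim that every history $v$ consistent with $\tau$ and of length at most $D$ satisfies
$$u_v(x)+g_\tau(x)\ \ge\ (p_D/4)^{|v|}\,g_{\tau_v}(xM_v).\tag{7}$$
For empty $v$, this is an equality. For $v=(a,o)v'$, put $y=xM_{a,o}$. By (3) and (6),
$$u_v(x)+g_\tau(x)\ \ge\ g_{\tau_o}(y)+\tfrac14p_{|v'|}u_{v'}(y)\ \ge\ \tfrac14p_D\big(u_{v'}(y)+g_{\tau_o}(y)\big).$$
Induction proves (7). In particular, if a root plan $\sigma$ is maximizing at $x$, then $g_\sigma(x)=0$ and
$$g_{\sigma_v}(xM_v)\le\beta\,m(x).\tag{8}$$

**Step 2: A consequence of finite dimension.** Put $H=(n+1)D$. Let $F$ be the finite set of vectors
$$M_h(\alpha-\alpha_{\sigma_v}),$$
where $|h|\le H$, $\alpha\in\Gamma$, $\sigma$ is a root plan, and $v$ is consistent with $\sigma$ and has length at most $D$.

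We claim that there is $\kappa\ge1$ such that no row vector $x$ and no $f_1,\dots,f_{n+1}\in F$ satisfy
$$xf_i>\kappa\,xf_{i+1}\quad(1\le i\le n),\qquad xf_{n+1}>0.\tag{9}$$

For each of the finitely many tuples in $F^{n+1}$, fix a linear dependence $\sum_i\lambda_if_i=0$ whose first nonzero coefficient is $1$. Let $\kappa$ be the largest value of $\sum_i|\lambda_i|$ among them.

Suppose (9) holds. The numbers $xf_i$ are then positive and decreasing. If $j$ is the index of the first nonzero coefficient, we have
$$xf_j=-\sum_{i>j}\lambda_i\,xf_i.$$
For $j=n+1$, this gives $xf_{n+1}=0$. For $j\le n$, it gives $xf_j\le\kappa\,xf_{j+1}$. Both contradict (9).

**Step 3: Affordable actions.** Put $K=\kappa\beta$. Call $a$ *affordable* at $y$ if
$$-\Delta_a(y)\le K\,m(y).$$
The rule plays each affordable action with probability at least
$$c_0=\frac{p_D}{4K|A|}.$$
Indeed, if $\Delta_a(y)\ge0$, Line 5 plays it with probability at least $1/(2|A|)$. Otherwise $m(y)>0$, and a probe attaining $m(y)$ is sampled with probability at least $p_D$. Line 5 then draws $a$ with probability $1/(2|A|)$ and accepts it with probability at least $1/(2K)$.

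**Step 4: An affordable path to the target.** Assume $L(x)>0$, since otherwise there is nothing to prove. We construct a path in stages, starting from $y_0=x$.

In stage $i\ge1$, take a root plan $\sigma$ that is maximizing at $y_{i-1}$. Its $D$-step value at $y_{i-1}$ is at least $L(y_{i-1})/2$ and is a sum of at most $N$ terms. Hence there is a consistent history $h$ with $|h|<D$ and $\sigma_h$ nonempty such that
$$y_{i-1}M_h\,r_{a(\sigma_h)}\ \ge\ \frac{L(y_{i-1})}{2N}.\tag{10}$$

For each prefix $v$ of $h$, including the empty word and $h$ itself, test whether $a(\sigma_v)$ is affordable at $y_{i-1}M_v$. If every test passes, append $h$ and the final action $a(\sigma_h)$ to the path, and stop.

Otherwise, let $v$ be the first prefix that fails. Append $v$ to the path, call the stage *interrupted*, and put
$$y_i=y_{i-1}M_v,\qquad e_i=g_{\sigma_v}(y_i).$$
The value $y_i\alpha_{\sigma_v}$ includes the left-hand side of (10) as a term, so
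$$L(y_i)\ \ge\ y_i\alpha_{\sigma_v}\ \ge\ \frac{L(y_{i-1})}{2N}.\tag{11}$$
Furthermore, (8), (6), and the failed test give
$$\beta\,m(y_{i-1})\ \ge\ e_i\ \ge\ -\Delta_{a(\sigma_v)}(y_i)\ >\ K\,m(y_i)\ \ge\ 0.\tag{12}$$

Suppose the first $n+1$ stages are all interrupted. By (12), we have $e_{n+1}>0$ and
$$e_i>K\,m(y_i)\ge\kappa\,e_{i+1}\qquad(1\le i\le n).$$
Each $y_i$ equals $xM_{h_i}$ for a history $h_i$ of length at most $H$. Choosing $\alpha\in\Gamma$ maximizing at $y_i$, and taking $\sigma$ and $v$ from stage $i$, we obtain
$$e_i=xM_{h_i}(\alpha-\alpha_{\sigma_v})=xf_i\quad\text{with } f_i\in F.$$
This contradicts Step 2.

The construction therefore stops within $n+1$ stages. The resulting path has at most $H$ actions, each affordable where it is taken. By (10) and (11), its term in (5) is at least
$$c_0^{\,H}\,(2N)^{-(n+1)}L(x).$$
None of these constants depends on $x$, so the lemma holds with $c=c_0^{\,H}(2N)^{-(n+1)}$. ∎

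## Appendix C: Proof of Theorem 1

Fix a belief $b$. For a function $f$ on nonnegative vectors, write
$$E_t[f]=\sum_{|h|=t}\pi(h\mid b)\,f(bM_h).$$
Iterating Lemma 1 gives
$$W(b)\le R_t(b)+E_t[L]+E_t[\Phi].\tag{13}$$
The probabilities $R_t(b)$ increase to $V^\pi(b)$. It remains to show that the last two terms tend to zero.

By Lemma 2 and stationarity,
$$c\,E_t[L]\le E_t[R_H]=R_{t+H}(b)-R_t(b)\longrightarrow0 .$$

Next, we prove $E_t[u_w]\to0$ by induction on $|w|$. The empty history has profit zero. Let $w=(a,o)v$. Whenever $u_w(y)>0$, Line 4 ensures $\pi(a\mid y)\ge p_{|w|}/2$. By (2) and (3), every $y\ge0$ therefore satisfies
$$\tfrac12p_{|w|}\,u_w(y)\ \le\ \pi(a\mid y)\Big[yr_a+\sum_{o'}(L+u_v)(yM_{a,o'})\Big].$$
Applying $E_t$ and adding the nonnegative terms of the other actions gives
$$\tfrac12p_{|w|}\,E_t[u_w]\ \le\ R_{t+1}(b)-R_t(b)+E_{t+1}[L]+E_{t+1}[u_v].$$
The right-hand side tends to zero, which completes the induction.

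By (4), $E_t[u_w]\le2$ for all $t$ and $w$. The probe probabilities are summable, so dominated convergence gives $E_t[\Phi]\to0$. Letting $t\to\infty$ in (13) yields $L(b)+\Phi(b)\le V^\pi(b)$. ∎
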